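# Choosing a Tree for Fast Prediction: An Approximation Scheme and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected $n$-vertex weighted graph, we seek the spanning tree, with its original edge weights, whose Laplacian pseudoinverse is closest in trace norm to that of the graph. Herbster, Pontil and Rojas-Galeano proposed this criterion for selecting a tree on which to predict, and left its optimization open. We show that the smallest error can be approximated within a factor $1+\varepsilon$ in $n^{O(1/\varepsilon)}$ time, however small that error is. We then show that, under Gap-ETH, the exponent must grow linearly in $1/\varepsilon$, even for unweighted bipartite graphs of diameter at most four. The lower bound also applies to the minimum routing cost spanning tree problem. Under the same hypothesis, the classical approximation scheme for that problem therefore has an optimal exponent up to a constant factor. Finally, we show that a shortest path tree with a random root has at most twice the smallest error in expectation, and that this factor is tight.

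## 1 Introduction

The pseudoinverse $\mathbf G^+$ of a graph Laplacian is a standard kernel for predicting vertex labels. Herbster, Pontil and Rojas-Galeano [9] showed that blocks of this kernel can be computed very quickly on a tree, and proposed replacing a general graph by a spanning tree $\mathbf T$. They identified the trace norm error

$$
\|\mathbf T^+-\mathbf G^+\|_{\rm tr}=\frac{R_{\rm tot}(\mathbf T)-R_{\rm tot}(\mathbf G)}{n} \tag{1.1}
$$

as a natural criterion for choosing the tree. Here $R_{\rm tot}$ is the sum of the effective resistances over all pairs of vertices. Having no method for minimizing it, they used a shortest path tree (SPT) as a substitute.

In this paper we determine how far that choice can be improved. An SPT with a random root is within a factor 2 of the minimum of (1.1) in expectation. The factor can be reduced to $1+\varepsilon$ in $n^{O(1/\varepsilon)}$ time. Under the Gap Exponential Time Hypothesis (Gap-ETH), time $n^{\Omega(1/\varepsilon)}$ is also necessary.

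To see the difficulty, note that (1.1) and $R_{\rm tot}(\mathbf T)$ have the same minimizers but very different approximate minimizers. Attach a pendant vertex to any graph and let the resistance of its edge tend to infinity. Every spanning tree becomes $(1+\varepsilon)$-optimal for $R_{\rm tot}$, while the errors (1.1) do not change. More generally, a guarantee for $R_{\rm tot}$ says little about (1.1) whenever some tree approximates the kernel well, which is the case of most interest for prediction. Every loss in our analysis must therefore be charged to the difference in (1.1).

Previous work concerns $R_{\rm tot}(\mathbf T)$ itself, which is known as the routing cost of the tree. Minimizing it is NP-hard [10], and the best SPT is a 2-approximation [15]. Wu, Lancia, Bafna, Chao, Ravi and Tang [17] gave an $n^{O(1/\varepsilon)}$-time approximation scheme, which was extended to vertex weights in [16]. We borrow their idea of guessing $O(1/\varepsilon)$ vertices that divide an optimal tree into light pieces. Our guarantee implies theirs, and our lower bound applies to their problem. To our knowledge, no approximation guarantee for (1.1) was known, and a scheme for routing cost with running time $f(\varepsilon)n^{O(1)}$ had not been excluded. Related work treats graph reduction guided by the pseudoinverse [2], and constant-factor fitting of distances by arbitrary tree metrics, which need not come from spanning trees [4].

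Section 2 collects the facts we need about electrical networks. Section 3 analyzes shortest path trees and presents the approximation scheme. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Background

Graphs are connected and undirected, with vertex set $V=\{1,\dots,n\}$, $n\ge2$, and edge set $E$. Each edge $e$ has a resistance $\pi_e>0$, the reciprocal of its weight. Spanning trees inherit these resistances. As in [9], one symbol stands for a graph and its Laplacian. Running times count arithmetic operations and comparisons.

We write $d_{\mathbf G}$ for the geodesic distance with edge lengths $\pi_e$. The effective resistance is $r_{\mathbf G}(i,j)=G^+_{ii}+G^+_{jj}-2G^+_{ij}$. It is a metric [11], and every spanning tree satisfies $r_{\mathbf G}\le d_{\mathbf G}\le d_{\mathbf T}=r_{\mathbf T}$. Since $\mathbf T\preceq\mathbf G$ and the two matrices have the same null space, $\mathbf T^+-\mathbf G^+$ is positive semidefinite. Its trace norm thus equals its trace, and (1.1) follows from $R_{\rm tot}(\mathbf G)=n\operatorname{tr}\mathbf G^+$.

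For a probability distribution $\mu$ on $V$, define

$$
C_\mu(\mathbf G)=\tfrac12\sum_{i,j}\mu_i\mu_j\,r_{\mathbf G}(i,j),\qquad
\operatorname{err}_\mu(\mathbf T)=C_\mu(\mathbf T)-C_\mu(\mathbf G).
$$

Let $\operatorname{opt}_\mu$ be the minimum of $\operatorname{err}_\mu$ over spanning trees. For uniform $\mu$, the error (1.1) equals $n\operatorname{err}_\mu(\mathbf T)$. If $\mu$ is uniform on $m$ vertices, then $m\operatorname{err}_\mu(\mathbf T)$ is the trace norm error of the corresponding centered $m\times m$ block of the kernel.

**Flows.** Fix an orientation of the edges. A flow is a vector $f\in\mathbb R^E$, and $\operatorname{div}f$ lists its net outflow at each vertex. Set

$$
\langle f,g\rangle=\sum_e\pi_ef_eg_e,\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\sum_e\pi_e|f_e|.
$$

Let $Z$ be the orthogonal projection, in this inner product, onto the flows of zero divergence. Thomson's principle gives

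$$
\|f\|^2=b^\top\mathbf G^+b+\|Zf\|^2,\qquad b=\operatorname{div}f. \tag{2.1}
$$

Let $P_{\mathbf T}(i,j)$ be the unit flow along the tree path from $i$ to $j$. The *$\mu$-flow* of $\mathbf T$ to a root $o$ is $x=\sum_i\mu_iP_{\mathbf T}(i,o)$. Its divergence is $\mu-\mathbf 1_o$, where $\mathbf 1_o$ is the indicator vector of $o$. Deleting a tree edge $e$ leaves components of masses $|x_e|$ and $1-|x_e|$. Hence

$$
C_\mu(\mathbf T)=\Psi(x),\qquad\text{where}\quad \Psi(f):=\|f\|_1-\|f\|^2. \tag{2.2}
$$

A *$\mu$-centroid* of a tree is a vertex whose removal leaves components of mass at most $\frac12$. One exists and can be found in $O(n)$ time. If the root is a $\mu$-centroid, then $|x_e|\le\frac12$ for all $e$.

**Cuts.** Fix a vertex $o$, and let the weight of a forest be the product of its edge weights. For nonempty $Y\subseteq V\setminus\{o\}$, let $c_Y\geq 0$ be the total weight of the spanning forests with exactly the two components $Y$ and $V\setminus Y$, divided by the total weight of the spanning trees. By the all minors matrix-tree theorem [3], the inverse of $\mathbf G$ with row and column $o$ deleted has $(i,j)$ entry $\sum_{Y\ni i,j}c_Y$. Consequently, writing $b(Y)=\sum_{i\in Y}b_i$,

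$$
b^\top\mathbf G^+b=\sum_Yc_Y\,b(Y)^2\qquad\text{whenever } b(V)=0. \tag{2.3}
$$

## 3 Approximating the Pseudoinverse with a Spanning Tree

In this section we prove the following result.

**Theorem 1.** *Given a connected weighted graph, a distribution $\mu$ and an integer $k\ge1$, the algorithm of Figure 1 runs in $O\big((3n)^k(|E|+n\log n)\big)$ time and returns a spanning tree $\widehat{\mathbf T}$ with*

$$
\operatorname{err}_\mu(\widehat{\mathbf T})\le\Big(1+\frac{35}{k}\Big)\operatorname{opt}_\mu .
$$

### 3.1 Excess Resistance

Define the *excess resistance* of a spanning tree by $\xi_{\mathbf T}=r_{\mathbf T}-r_{\mathbf G}$. By (2.1) it is a squared Euclidean distance:

$$
\xi_{\mathbf T}(i,j)=\|ZP_{\mathbf T}(i,j)\|^2. \tag{3.1}
$$

Moreover, $r_{\mathbf T}$ is additive along tree paths and $r_{\mathbf G}$ obeys the triangle inequality. Therefore

$$
\xi_{\mathbf T}(i,j)\ge\xi_{\mathbf T}(i,v)+\xi_{\mathbf T}(v,j)\quad\text{if $v$ is on the tree path from $i$ to $j$}. \tag{3.2}
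$$

**Lemma 2.** *For every vertex $o$ we have $\operatorname{err}_\mu(\mathbf T)\le\sum_i\mu_i\xi_{\mathbf T}(i,o)$. If $o$ is a $\mu$-centroid of $\mathbf T$, then also $\sum_i\mu_i\xi_{\mathbf T}(i,o)\le2\operatorname{err}_\mu(\mathbf T)$.*

*Proof.* Put $X_i=ZP_{\mathbf T}(i,o)$. By (3.1),

$$
\operatorname{err}_\mu(\mathbf T)=\tfrac12\sum_{i,j}\mu_i\mu_j\|X_i-X_j\|^2=\sum_i\mu_i\|X_i\|^2-\Big\|\sum_i\mu_iX_i\Big\|^2,
$$

which proves the first claim. For the second, keep only the pairs whose tree path contains $o$ and apply (3.2). This gives

$$
\operatorname{err}_\mu(\mathbf T)\ge\sum_i\mu_i\,\xi_{\mathbf T}(i,o)\;\mu\{j: o\text{ is on the path from }i\text{ to }j\}.
$$

At a centroid the last factor is at least $\frac12$. ∎

This already extends Wong's guarantee [15] from routing cost to the trace norm error.

**Proposition 3.** *Let $\mathbf T_o$ be any SPT rooted at $o$. Then $\mathbb E_{o\sim\mu}\operatorname{err}_\mu(\mathbf T_o)\le2\operatorname{opt}_\mu$. The constant 2 cannot be reduced, even for uniform $\mu$ and the best root.*

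*Proof.* Let $\mathbf T$ be optimal. By Lemma 2 and $d_{\mathbf G}\le r_{\mathbf T}$,

$$
\sum_o\mu_o\operatorname{err}_\mu(\mathbf T_o)\le\sum_{o,i}\mu_o\mu_i\big(d_{\mathbf G}(i,o)-r_{\mathbf G}(i,o)\big)\le2\operatorname{err}_\mu(\mathbf T).
$$

For tightness, split a complete graph into two equal halves. Give resistance $1/n$ to edges within a half and resistance 1 to the others. Every SPT is a star and has $R_{\rm tot}\ge n(n-1)/2$. A star on each half, together with one edge joining their centers, has $R_{\rm tot}\le n^2/4+n$. The ratio of these bounds tends to 2, and subtracting $R_{\rm tot}(\mathbf G)$ from both can only increase it. ∎

### 3.2 Method

By (2.2), an edge costs less per unit of flow when it carries more flow. An SPT ignores this saving. Our method estimates where the large flows should run and then computes an SPT with suitably discounted lengths. The estimate is the flow of an optimal tree for a distribution supported on at most $k$ vertices.

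#### Tilted shortest path trees

Let $h$ be a flow with $|h_e|\le\frac12$ for all $e$. Give edge $e$ the length $\pi_e(1-2h_e)$ along its orientation and $\pi_e(1+2h_e)$ against it. These lengths are nonnegative. Let $\operatorname{SPT}(o,h)$ be a spanning tree of shortest directed paths to $o$, computed by Dijkstra's algorithm. The tilted lengths serve only to select the edges, which keep their original resistances.

This is the usual linearization of a concave cost. The next lemma shows that only the divergence-free part of the estimation error has to be paid for.

**Lemma 4.** *Every flow $y$ with $\operatorname{div}y=\mu-\mathbf 1_o$ satisfies*

$$
C_\mu(\operatorname{SPT}(o,h))\le\Psi(y)+\|Z(y-h)\|^2 .
$$

*Proof.* Let $x$ be the $\mu$-flow of $\operatorname{SPT}(o,h)$ to $o$, and let $\theta_i$ be the tilted distance from $i$ to $o$. The tilted length of an arc from $i$ to $j$ is at least $\theta_i-\theta_j$, with equality on tree arcs directed toward $o$. Hence

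$$
\|y\|_1-2\langle y,h\rangle\ge\sum_i\mu_i\theta_i=\|x\|_1-2\langle x,h\rangle.
$$

Adding $\|h\|^2$ to both sides gives $\Psi(x)+\|x-h\|^2\le\Psi(y)+\|y-h\|^2$. The flows $x-h$ and $y-h$ have the same divergence, so (2.1) gives $\|y-h\|^2-\|x-h\|^2\le\|Z(y-h)\|^2$. Now apply (2.2). ∎

#### Distributions with small support

For these we use the dynamic program of Dreyfus and Wagner [7], in its form for concave costs [8].

**Lemma 5.** *If $\nu$ is supported on at most $k$ vertices, a spanning tree minimizing $C_\nu$ can be found in $O(3^k(|E|+n\log n))$ time.*

*Proof.* Let $K$ be the support. Set $\phi(t)=t(1-t)$ for $0\le t\le\frac12$ and $\phi(t)=\frac14$ for $t>\frac12$. This function is nondecreasing and subadditive. For $i\in K$ and $v\in V$, put $F(\{i\},v)=\phi(\nu_i)d_{\mathbf G}(i,v)$. For $J\subseteq K$ with $|J|\ge2$, put

$$
F(J,v)=\min_{w\in V,\ \emptyset\ne J'\subsetneq J}\Big\{F(J',w)+F(J\setminus J',w)+\phi(\nu(J))\,d_{\mathbf G}(w,v)\Big\}.
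$$

The table takes $O(3^kn)$ time for the splits, plus one run of Dijkstra's algorithm for each $J$. Let $o$ minimize $F(K,o)$.

We first show that $F(K,o)\le C_\nu(\mathbf T)$ for every spanning tree $\mathbf T$. Root $\mathbf T$ at a $\nu$-centroid, so that its $\nu$-flow $x$ satisfies $C_\nu(\mathbf T)=\sum_e\pi_e\phi(|x_e|)$. The definition of $F$ implies

$$
F(J,v)\le F(J,w)+\phi(\nu(J))d_{\mathbf G}(w,v),\qquad F(J\cup J',v)\le F(J,v)+F(J',v)
$$

for disjoint nonempty $J,J'$. Let $K_v$ be the part of $K$ in the subtree rooted at $v$. By induction from the leaves, whenever $K_v\neq\emptyset$ the value $F(K_v,v)$ is at most the sum of $\pi_e\phi(|x_e|)$ over that subtree. At the root this gives the claim.

Next we construct a tree of cost at most $F(K,o)$. Unwinding the recursion expresses $F(K,o)$ as a sum of terms $\phi(\nu(J))d_{\mathbf G}(w,v)$. For each term, send $\nu(J)$ units along a shortest path from $w$ to $v$. The total flow $y$ has divergence $\nu-\mathbf 1_o$. By monotonicity and subadditivity, $\sum_e\pi_e\phi(|y_e|)\le F(K,o)$. Obtain $h$ by clipping each coordinate of $y$ to $[-\frac12,\frac12]$. Lemma 4 then gives

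$$
C_\nu(\operatorname{SPT}(o,h))\le\Psi(y)+\|y-h\|^2=\sum_e\pi_e\phi(|y_e|)\le F(K,o).\qquad ∎
$$

```
1.  Input: graph G, distribution μ, integer k
2.  for each distribution ν on V with all values multiples of 1/k do
3.      H  = a spanning tree minimizing C_ν            (Lemma 5)
4.      o' = a ν-centroid of H
5.      h  = the ν-flow of H to o'
6.      compute SPT(o', h) and its cost C_μ            (equation 2.2)
7.  end
8.  Output: the cheapest tree found in line 6
```

Figure 1: Selecting a spanning tree with nearly minimal kernel error.

There are at most $n^k$ choices of $\nu$, which proves the running time in Theorem 1. The algorithm never computes $\mathbf G^+$, which enters only the analysis.

### 3.3 Analysis

Let $\mathbf T$ be optimal for $\mu$. Root it at a $\mu$-centroid $o$, orient its edges toward $o$, and let $x$ be its $\mu$-flow. Define

$$
g_e=\frac{\lfloor kx_e\rfloor}{k},\qquad z=x-g.
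$$

All three flows vanish outside $\mathbf T$, and

$$
g_e\ge0,\qquad 0\le z_e\le\min\{x_e,1/k\},\qquad g_e+z_e\le\tfrac12. \tag{3.3}
$$

Put $\nu=\operatorname{div}g+\mathbf 1_o$. Its entries are multiples of $1/k$ and sum to one. At a vertex other than $o$, the value of $x$ on the outgoing edge is at least the sum of its values on the incoming edges. Since the floor function is superadditive, the same holds for $g$. The inflow of $g$ at $o$ is at most one. Thus $\nu\ge0$, so $\nu$ is one of the distributions tried in line 2, and $g$ is the $\nu$-flow of $\mathbf T$ to $o$. Let $\mathbf H,o',h$ be the objects computed for this $\nu$.

By (3.2), the function $\xi_{\mathbf T}(\cdot,o)$ increases by some $a_e\ge0$ as we move away from the root across a tree edge $e$. Both parts of Lemma 2 now give

$$
\operatorname{err}_\nu(\mathbf H)\le\operatorname{err}_\nu(\mathbf T)\le\sum_ea_eg_e\le\sum_ea_ex_e=\sum_i\mu_i\xi_{\mathbf T}(i,o)\le2\operatorname{opt}_\mu. \tag{3.4}
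$$

We will apply Lemma 4 to the flow $h+z$. This incurs one loss from rounding $x$ to $g$, and another from exchanging $g$ for $h$.

**Lemma 6 (rounding).** $\|Zz\|^2\le\frac3k\operatorname{opt}_\mu$.

*Proof.* For $Y\subseteq V\setminus\{o\}$, let $\operatorname{Out}(Y)$ and $\operatorname{In}(Y)$ be the sets of tree edges leaving and entering $Y$, and let $\partial Y$ be their union. For a tree edge $e=(i,j)$, put $\sigma_e=\pi_e-r_{\mathbf G}(i,j)\ge0$. By (2.3), $\pi_e=\sigma_e+\sum_{Y:\,e\in\partial Y}c_Y$. Substituting this into (2.1) and using (2.3) again, we find that every flow $f$ supported on $\mathbf T$ satisfies

$$
\|Zf\|^2=\sum_e\sigma_ef_e^2+\sum_Yc_Y\Big[\sum_{e\in\partial Y}f_e^2-\big(f(\operatorname{Out}(Y))-f(\operatorname{In}(Y))\big)^2\Big]. \tag{3.5}
$$

First take $f=P_{\mathbf T}(i,o)$. If this path enters $Y$ exactly $t$ times, then it leaves $Y$ either $t$ or $t+1$ times. In both cases the bracket equals $2t$. Averaging over $i\sim\mu$ gives

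$$
\sum_i\mu_i\xi_{\mathbf T}(i,o)=\sum_e\sigma_ex_e+2\sum_Yc_Y\,x(\operatorname{In}(Y)). \tag{3.6}
$$

Now take $f=z$. Fix $Y$ and write $\alpha=z(\operatorname{Out}(Y))$, $\beta=z(\operatorname{In}(Y))$ and $\tau=\min\{\alpha,1/k\}$. Then

$$
(\alpha-\beta)^2\ge2\tau(\alpha-\beta)-\tau^2\ge\tau\alpha-\frac{2\beta}k.
$$

Every edge leaving $Y$ has $z_e\le\tau$, so $\sum_{e\in\partial Y}z_e^2\le\tau\alpha+\beta/k$. The bracket in (3.5) is therefore at most $3\beta/k\le\frac3k\,x(\operatorname{In}(Y))$. Also $z_e^2\le x_e/k$ by (3.3). Comparing with (3.6) and using Lemma 2, we obtain

$$
\|Zz\|^2\le\frac3{2k}\sum_i\mu_i\xi_{\mathbf T}(i,o)\le\frac3k\operatorname{opt}_\mu.\qquad ∎
$$

**Lemma 7 (exchange).** $\Psi(h+z)-\Psi(h)\le\Psi(g+z)-\Psi(g)+\frac{32}k\operatorname{opt}_\mu$.

*Proof.* The difference $\Psi(h+z)-\Psi(h)-\Psi(g+z)+\Psi(g)$ equals $\sum_e\pi_eD_e$, where

$$
D_e=\big(|h_e+z_e|-|h_e|-z_e\big)+2z_e(g_e-h_e).
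$$

The first term is nonpositive. Draw $i\sim\nu$ and consider the random flow $W(i)=P_{\mathbf T}(i,o)-P_{\mathbf H}(i,o')$. Its coordinate $W_e$ is an integer with mean $p_e=g_e-h_e\le1$. Since $W_e^2\ge W_e$, we have $\operatorname{Var}W_e\ge p_e(1-p_e)$. We claim that $D_e\le\frac4k\operatorname{Var}W_e$.

- If $p_e\le0$, then $D_e\le0$.
- If $0<p_e\le\frac12$, then $D_e\le\frac2kp_e\le\frac4kp_e(1-p_e)$.
- If $p_e>\frac12$, then $h_e<g_e-\frac12\le-z_e$ by (3.3). Hence $D_e=2z_e(p_e-1)\le0$.

This proves the claim.

The flow $W(i)-W(j)=P_{\mathbf T}(i,j)-P_{\mathbf H}(i,j)$ has zero divergence, so it is fixed by $Z$. By (3.1), its squared norm is at most $2\xi_{\mathbf T}(i,j)+2\xi_{\mathbf H}(i,j)$. Therefore

$$
\sum_e\pi_e\operatorname{Var}W_e=\tfrac12\sum_{i,j}\nu_i\nu_j\|W(i)-W(j)\|^2\le2\operatorname{err}_\nu(\mathbf T)+2\operatorname{err}_\nu(\mathbf H).
$$

By (3.4), this is at most $8\operatorname{opt}_\mu$. ∎

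*Proof of Theorem 1.* We have $\operatorname{div}h=\nu-\mathbf 1_{o'}$ and $\operatorname{div}z=\mu-\nu$, so Lemma 4 applies with root $o'$ and $y=h+z$. Moreover, $\Psi(h)=C_\nu(\mathbf H)\le C_\nu(\mathbf T)=\Psi(g)$, and $\Psi(g+z)=C_\mu(\mathbf T)$. Lemmas 4, 6 and 7 give

$$
C_\mu(\operatorname{SPT}(o',h))\le\Psi(h+z)+\|Zz\|^2\le C_\mu(\mathbf T)+\frac{35}k\operatorname{opt}_\mu.
$$

Subtracting $C_\mu(\mathbf G)$ completes the proof. ∎

## 4 Hard Graph Construction

We now show that, under standard assumptions, the dependence on $\varepsilon$ cannot be removed from the exponent.

In *gap 3-SAT* with constants $\gamma>0$ and $D\ge2$, the input is a 3-CNF formula with $M$ clauses in which each variable occurs in at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma M$ clauses. This is NP-hard for some $\gamma$ and $D$ [1, 14]. We use Gap-ETH [6, 13] in its bounded-occurrence form (see [12]): for some $\gamma$, $D$ and $\lambda>0$, no algorithm, even a randomized one, solves this problem in $O(2^{\lambda M})$ time.

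**Theorem 8.** *Consider spanning trees of unweighted bipartite graphs of diameter at most four. Parts (a) and (b) hold for each of the objectives $\|\mathbf T^+-\mathbf G^+\|_{\rm tr}$ and $R_{\rm tot}(\mathbf T)$.*

*(a) Under Gap-ETH there is a constant $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, no algorithm finds a $(1+\varepsilon)$-optimal tree in $O(n^{c/\varepsilon})$ time.*

*(b) Unless $\mathrm{FPT}=\mathrm W[1]$, there is no deterministic approximation scheme with running time $f(\varepsilon)n^{O(1)}$ for any computable $f$.*

*(c) Unless $\mathrm P=\mathrm{NP}$, there is no deterministic polynomial-time approximation scheme for the objective $R_{\rm tot}(\mathbf T)-\sum_{i<j}d_{\mathbf G}(i,j)$.*

Part (c) marks a second limit of Theorem 1: the effective resistances subtracted in (1.1) cannot be replaced by the larger geodesic distances.

A tree that is $(1+\varepsilon)$-optimal for (1.1) is also $(1+\varepsilon)$-optimal for $R_{\rm tot}$. It therefore suffices to prove (a) and (b) for $R_{\rm tot}$.

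### 4.1 From Set Systems to Graphs

A *$(k,\delta)$-instance* is a family $\mathcal F$ of subsets of a universe of size $u$, each of size $u/k$, together with the promise that one of the following holds.

- **Yes:** some $k$ of the sets partition the universe.
- **No:** any $k$ or fewer of the sets cover at most $(1-\delta)u$ elements.

We may assume that every element lies in some set, since otherwise the answer is No. By replacing every element with $\lceil|\mathcal F|/u\rceil$ copies, we may also assume that $u\ge|\mathcal F|$.

Our graph has the form used in the NP-hardness proof of [10]. We use it with sets that each contain a $1/k$ fraction of the universe, which produces a relative gap of order $\delta^2/k$.

Create a vertex for every set and every element, and join each set to its elements. Let $N=|\mathcal F|+u$. Add a hub $o$, adjacent to all the sets and to $3N-1$ new pendant vertices. The resulting graph is bipartite, has diameter at most four, and has $n=4N\le8u$ vertices.

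**Lemma 9.** *There is a number $B\le128u^2$, computable in polynomial time, with the following properties. In the Yes case, some SPT rooted at $o$ has $R_{\rm tot}=B-u^2/k$. In the No case, every spanning tree has $R_{\rm tot}\ge B-u^2/k+\delta^2u^2/k$.*

*Proof.* Let $\ell_i=d_{\mathbf G}(i,o)\le2$. Root a spanning tree $\mathbf T$ at $o$. Write $t_i$ for the depth of $i$ and $i\wedge j$ for the lowest common ancestor of $i$ and $j$. Then

$$
R_{\rm tot}(\mathbf T)=n\sum_it_i-\sum_{i,j}t_{i\wedge j}, \tag{4.1}
$$

where the second sum is over all ordered pairs, including those with $i=j$.

Call $i$ *good* if $t_i=\ell_i$. If $i$ is not good, then $t_i\ge\ell_i+2$ by bipartiteness, and so $t_i\le2(t_i-\ell_i)$. Such a vertex has $t_{i\wedge j}>0$ only when $j$ is one of the $N$ set or element vertices. The pairs containing $i$ thus contribute at most $2Nt_i\le n(t_i-\ell_i)$ to the second sum in (4.1). It follows that

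$$
R_{\rm tot}(\mathbf T)\ge n\sum_i\ell_i-\sum_{i,j\text{ good}}t_{i\wedge j}.
$$

Let $a_F$ be the number of children of the set vertex $F$ if $F$ is good, and zero otherwise. The good elements are exactly the children of good sets. In the last sum, each pendant vertex contributes 1. A good set $F$ and its children together contribute $(1+a_F)^2+a_F=1+3a_F+a_F^2$. Hence

$$
R_{\rm tot}(\mathbf T)\ge B-\sum_Fa_F^2,\qquad B:=n\sum_i\ell_i-(3N-1)-|\mathcal F|-3u,
$$

with equality when all vertices are good. Note that $B\le2n^2\le128u^2$.

In the Yes case, attach every set and pendant vertex to $o$, and attach every element to its set in the partition. This is an SPT with $\sum_Fa_F^2=u^2/k$.

In the No case, let $A\le(1-\delta)u$ be the sum of the $k$ largest values $a_F$. Each of these is at most $u/k$. Each remaining value is at most $A/k\le(1-\delta)u/k$, and the remaining values sum to at most $u-A$. Thus

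$$
\sum_Fa_F^2\le\frac uk\big(A+(1-\delta)(u-A)\big)=\frac uk\big(u-\delta(u-A)\big)\le(1-\delta^2)\frac{u^2}k.\qquad ∎
$$

In particular, a $(1+\varepsilon)$-optimal tree for $R_{\rm tot}$ decides the instance whenever

$$
\varepsilon<\frac{\delta^2}{128k}. \tag{4.2}
$$

### 4.2 From Consistency Checks to Set Systems

Suppose that there are $k$ players and a collection of *positions*, each shared by exactly two players. Each player has at most $s/2$ positions, where $s$ is a positive integer, and has a nonempty list of allowed bit strings on those positions. A *selection* picks one allowed string for each player. We are promised that either some selection agrees at every position, or every selection disagrees at $d$ or more positions.

**Lemma 10.** *This promise problem reduces in polynomial time to a $(k,\delta)$-instance with $\delta=d/(3ks)$, universe size $ks$, and one set for each allowed string.*

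*Proof.* For each position $p$, create two elements $(p,0)$ and $(p,1)$, and order its two players. The bit $b$ at $p$ is represented by $(p,b)$ for the first player and by $(p,1-b)$ for the second. A player with $j$ positions also receives $s-j\ge s/2$ private elements. The set associated with a string consists of the representatives of its bits and the private elements of its player. Every set has size $s$, and the universe has size $ks$.

The sets of a selection cover everything except one element for each disagreement. An agreeing selection therefore gives a partition.

Suppose instead that every selection has at least $d$ disagreements. Take at most $k$ sets, and suppose that $t$ players own none of them. Then at least $ts/2$ private elements are uncovered. We can also obtain a selection by removing at most $t$ sets and adding $t$ others, so at least $d-ts$ elements are uncovered. Finally, $\max\{ts/2,\,d-ts\}\ge d/3$. ∎

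### 4.3 Proof of Theorem 8

**Part (a).** We group the clauses, as is done for maximum coverage in [5, 12]. Given a gap 3-SAT formula with $M\ge k$ clauses, divide them among $k$ players so that each receives at most $\lceil M/k\rceil$. Create a position for every variable and every pair of players whose clauses both contain it. A player's allowed strings are those induced by assignments satisfying all of that player's clauses. If a list is empty, we reject the formula. Each list has at most $8^{\lceil M/k\rceil}$ strings, and we may take $s=6D\lceil M/k\rceil$, so that $ks\le12DM$.

A satisfying assignment gives an agreeing selection. Conversely, take a selection with $j$ disagreements, and for each player fix a local satisfying assignment that induces the chosen string. At most $j$ variables receive conflicting values. Resolving these arbitrarily violates at most $Dj$ clauses. We may therefore take $d=\gamma M/D$, and Lemma 10 yields a $(k,\delta)$-instance with

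$$
\delta=\frac{\gamma}{36D^2},
$$

which does not depend on $k$.

Fix a small $\varepsilon$ and set $k=\lfloor\delta^2/(129\varepsilon)\rfloor\ge\delta^2/(258\varepsilon)$. Then (4.2) holds. For large $M$, the graph of Section 4.1 has $n\le2^{4M/k}$ vertices and can be built in $O(2^{12M/k})$ time. An $O(n^{c/\varepsilon})$-time approximation algorithm would thus solve gap 3-SAT in time

$$
O\big(2^{12M/k}+2^{1032cM/\delta^2}\big).
$$

With $c=\lambda\delta^2/1032$, this contradicts Gap-ETH once $\varepsilon$ is small enough that $k\ge12/\lambda$.

**Part (b).** We reduce from the $\mathrm W[1]$-hard problem of deciding whether a graph contains a clique of size $q\ge2$. Encode its vertices by distinct Hadamard codewords of a common length $L$, linear in the number of vertices. Two distinct codewords differ in $L/2$ places.

Use one player for each index $a\in\{1,\dots,q\}$ and one for each pair $a<b$, so that $k=q+\binom q2$. An index player chooses a vertex. A pair player chooses an ordered pair of adjacent vertices. Player $(a,b)$ shares a block of $L$ positions with each of the players $a$ and $b$. On each block, both players write the codeword of the corresponding chosen vertex.

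An agreeing selection exists exactly when there is a $q$-clique. Otherwise every selection has at least $L/2$ disagreements. With $s=2qL$, Lemma 10 gives $\delta=1/(12kq)$. The resulting graph has polynomial size, and (4.2) holds for a value of $\varepsilon$ that depends only on $q$. An $f(\varepsilon)n^{O(1)}$-time scheme would therefore make the clique problem fixed-parameter tractable.

**Part (c).** Apply the construction of part (a) to NP-hard gap 3-SAT, now with $k=M$. Then $s=6D$ and $|\mathcal F|\le8M\le u$, so no elements need to be copied. The graph has $O(M)$ vertices. Once the hub is deleted, its maximum degree is at most $\max\{6D,16\}$.

Consider an SPT $\mathbf T$ rooted at the hub. If $d_{\mathbf T}(i,j)>d_{\mathbf G}(i,j)$, then a shortest path from $i$ to $j$ avoids the hub and has length at most three. There are $O(u)$ such pairs, and each contributes at most three to the objective. In the Yes case, the tree of Lemma 9 therefore has objective value at most $Cu$, where $C$ depends only on $D$. A $(1+\varepsilon)$-optimal tree then satisfies

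$$
R_{\rm tot}\le B-u^2/k+\varepsilon Cu.
$$

In the No case, every tree has $R_{\rm tot}\ge B-u^2/k+\delta^2su$, because $u/k=s$. Any fixed $\varepsilon<\delta^2s/C$ distinguishes the two cases. ∎

## 5 Conclusions

We have studied the choice of a spanning tree whose kernel is closest to that of a given graph in trace norm. The shortest path trees used in [9], when rooted at random, achieve a factor of two in expectation, and this factor is tight. Tilting the edge lengths reduces the factor to $1+\varepsilon$ in $n^{O(1/\varepsilon)}$ time. Under Gap-ETH this exponent is optimal up to a constant factor, both for the kernel error and for routing cost.

We have not optimized the constants in the exponents, and the scheme is not intended for very large graphs. For those, it would be valuable to know whether some factor below two can be achieved in nearly linear time.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

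[2] G. Bravo-Hermsdorff and L. M. Gunderson. A unifying framework for spectrum-preserving graph sparsification and coarsening. Advances in Neural Information Processing Systems 32, 2019.

[3] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods*, 3(3), 1982.

[4] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. Proc. FOCS, 2021.

[5] V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee and J. Li. Tight FPT approximations for $k$-median and $k$-means. Proc. ICALP, 2019.

[6] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC Report TR16-128, 2016.

[7] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1(3), 1971.

[8] R. E. Erickson, C. L. Monma and A. F. Veinott, Jr. Send-and-split method for minimum-concave-cost network flows. *Math. Oper. Res.*, 12(4), 1987.

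[9] M. Herbster, M. Pontil and S. Rojas-Galeano. Fast prediction on a tree. Advances in Neural Information Processing Systems 21, 2008.

[10] D. S. Johnson, J. K. Lenstra and A. H. G. Rinnooy Kan. The complexity of the network design problem. *Networks*, 8(4), 1978.

[11] D. J. Klein and M. Randić. Resistance distance. *J. Math. Chem.*, 12(1), 1993.

[12] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). Proc. SODA, 2020. arXiv:1910.11850.

[13] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. Proc. ICALP, 2017.

[14] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[15] R. T. Wong. Worst-case analysis of network design problem heuristics. *SIAM J. Algebraic Discrete Methods*, 1(1), 1980.

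[16] B. Y. Wu, K.-M. Chao and C. Y. Tang. A polynomial time approximation scheme for optimal product-requirement communication spanning trees. *J. Algorithms*, 36(2), 2000.

[17] B. Y. Wu, G. Lancia, V. Bafna, K.-M. Chao, R. Ravi and C. Y. Tang. A polynomial-time approximation scheme for minimum routing cost spanning trees. *SIAM J. Comput.*, 29(3), 1999.
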